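\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\EMVar}{EMVar}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Osc}{Osc}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
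\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title{Estimatable variation neural networks for all bounded entropy solutions: sharp variation thresholds and a rate in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider proved that estimatable variation neural networks (EVNNs) with vanishing control volume loss converge to the entropy solution of a convex scalar conservation law in one dimension. They obtained such networks when the solution lies in the space $BMV$. We show that this hypothesis can fail for the Burgers equation with smooth data, and we remove it. In every dimension, for every Lipschitz flux and all bounded data, networks with vanishing loss exist and all of them converge, provided that the variation threshold $R$ and the mesh width $h$ satisfy $R\to\infty$ and $Rh\to0$. Neither condition can be weakened. For $BV$ data, loss minimizers of explicit size have $L^1$ error $O(h^{1/4})$. The main tool is a construction, in any dimension, of piecewise constant functions on polynomially many polytopes whose conservation and entropy defects are small as measures.
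\end{abstract}

{\bf Keywords:} monotone neural network, M-variation, entropy solution, convergence rate, front tracking

{\bf MSC codes:} 65M15, 35L65, 68T07

\section{Introduction}

A network trained on finitely many residuals can oscillate where these residuals do not see it. For the conservation law
\begin{equation}\label{eq:law}
\partial_t u+\Div_x F(u)=0,\qquad u(0,\cdot)=u_0,
\end{equation}
this cannot be prevented by bounding derivatives of the network, because the solution has shocks. Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider \cite{LS} therefore use sums of monotone networks, called EVNNs. These come with a cheap bound $\EMVar$ on their variation, which also allows deterministic quadrature. The loss in \cite{LS} adds up the conservation and entropy defects on the cells of a mesh of width $h$, and it penalizes the excess of $\EMVar$ over a threshold $R$.

The main result of \cite{LS} concerns one space dimension, a strictly convex flux and a fixed $R$. It has two halves. Networks with vanishing loss converge to $u$ \cite[Theorem 4.4]{LS}. Such networks exist if $u$ belongs to $BMV$, the linear hull of the bounded functions that are monotone in each coordinate, and if $R$ is large compared with the unknown M-variation of $u$ \cite[Theorem 4.6]{LS}. No rate is given. The authors note that a suitable $R$ is hard to find and suspect that some solutions lie outside $BMV$.

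We confirm this suspicion. For certain arbitrarily small smooth perturbations of a sine wave, the loss for the Burgers equation cannot tend to zero for any fixed $R$. The remedy is to let $R$ grow, and we determine exactly which growth works.

\begin{theorem}[Informal]\label{thm:informal}
Consider \eqref{eq:law} in any dimension $d$, with any Lipschitz flux and any bounded periodic data. Let $\Loss_n$ be the loss with mesh width $h_n\to0$ and threshold $R_n$.
\begin{enumerate}
\item[(i)] If $R_nh_n\to0$, then every sequence of EVNNs with $\Loss_n(\eta_n)\to0$ converges to $u$ in $L^1$.
\item[(ii)] If $R_n\to\infty$, then EVNNs with $\Loss_n(\eta_n)\to0$ exist.
\item[(iii)] On quasi-uniform meshes, (i) fails for some data whenever $R_nh_n\not\to0$. For the Burgers flux, (ii) fails for some smooth data whenever $R_n\not\to\infty$.
\item[(iv)] For $u_0\in BV$ and $R=h^{-1/2}$, minimizers among EVNNs with three hidden layers of width of order $h^{-(d+2)/2}$ have error $O(h^{1/4})$.
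\end{enumerate}
\end{theorem}

Here the output of the network is clipped to an interval containing the range of the data. For $d=1$ and a strictly convex flux, (i)--(iii) hold with the single entropy of \cite{LS}. In general, and in (iv), the loss uses finitely many Kruzhkov entropies. The choice $R=h^{-1/2}$ requires no knowledge of the solution.

The hard parts are (ii) and (iv) for $d\ge2$. Smoothing a shock over a width $\rho$ generally keeps the cell defects small only if $\rho\ll h$. The resulting bound on the M-variation is of order $1/\rho$, which is outside the range allowed in (i). We therefore need approximate solutions whose shocks are sharp but of limited geometric complexity. Theorem~\ref{thm:poly} provides them: defects of total mass $O(\varepsilon)$ can be achieved with level sets that are planar in each box of a grid of width $\varepsilon^2$.

The rest of this section reviews earlier work. Section~\ref{sec:poly} constructs the approximate solutions, and Section~\ref{sec:net} turns them into EVNNs. Section~\ref{sec:app} contains the main results, Theorems~\ref{thm:conv}, \ref{thm:exist} and~\ref{thm:rate}. Section~\ref{sec:sharp} shows that both conditions on $R_n$ are necessary.

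\subsection{Earlier work on solution learning and on approximate solutions}

Control volume losses were used by Patel et al.\ \cite{Patel}. For a related loss, Oubarka et al.\ \cite{Oubarka} derived a conditional $L^1$ estimate from the theory of Bouchut and Perthame \cite{BP}. It yields convergence if the loss can be made small while the variation stays bounded.

De Ryck, Mishra and Molinaro \cite{DMM} maximize the Kruzhkov residual over test networks. Their error bound involves this maximum and the $C^1$ norm of the network.

Cao, Li and Li \cite{CLL} proved rates up to $h^{1/2}$ for minimizers of another entropy residual over clipped networks. They assume that the solution is piecewise smooth and that the integrals are exact.

Shi, Tong and Zhou \cite{STZ} integrate entropy violations against overlapping $C^1$ test functions with $n$ random centres. For $BV$ data and exact local residuals they obtain, with high probability, the rate $n^{-1/(2d+4)}$ up to logarithms. None of these works constructs networks with small control volume loss under a constraint on the M-variation.

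In one dimension, piecewise constant approximate solutions are given by front tracking \cite{Dafermos,HR}. Its usual extension to $d\ge2$ is dimensional splitting \cite{HR}, which makes the defects small only in a weak sense. We know of no earlier counterpart of Theorem~\ref{thm:poly} for $d\ge2$. Its proof starts from Brenier's $L^2$ formulation \cite{Brenier}. The level set variable, the cone of monotone profiles, the alternation of transport and correction, and the $L^2$ bound on first differences are due to him. We add a bound on second differences, a bound on the size of the transition layer, and a piecewise affine reconstruction that keeps coinciding level sets exactly together.

The convergence half uses established methods, namely Kuznetsov's doubling argument \cite{Kuznetsov,BP} and Tartar's compensated compactness argument \cite{Tartar}.

\section{Polyhedral approximate solutions}\label{sec:poly}

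Fix $T>0$ and write $\T^d=\R^d/\Z^d$, $H=[0,T]\times[0,1]^d$ and $z=(t,x)$. The operators $\nabla$ and $\Div$ act in $z$. The data $u_0$ map $\T^d$ into a compact interval $I$, and $F\colon I\to\R^d$ is Lipschitz. After an affine change of the unknown we take $I=[0,1]$, except in Section~\ref{sec:burgers}. For $u_0\in BV(\T^d)$ we put $V=\TV(u_0)$. Constants $C$ depend only on $d$, $T$, $F$ and, in the single entropy setting below, on that entropy.

An \emph{entropy pair} is a Lipschitz map $G=(S,Q)\colon I\to\R\times\R^d$ with $S$ convex and $Q'=S'F'$ almost everywhere. Examples are $\pm G_*$ and the Kruzhkov pairs $G_c$, $c\in I$, where
\[
G_*(v)=(v,F(v)),\qquad G_c(v)=G_*(\max\{v,c\})-G_*(\min\{v,c\}).
\]
For $N\in\mathbb N$ we set $\delta=1/N$ and $c_j=j\delta$, $0\le j\le N$.

\begin{definition}
A \emph{cut-cell function with $N$ levels} on a tensor product grid is a function $w=\delta\sum_{j=1}^N\psi_j$ such that, on each box of the grid, each $\psi_j$ equals $\ind{\{\ell>0\}}$ for some affine function $\ell$.
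\end{definition}

For an integer $m\ge2$ let
\[
\varepsilon=\frac1m,\qquad r=\varepsilon^2,\qquad \lambda=\frac1{4d(1+\Lip F)},\qquad\tau=\lambda r,\qquad n_T=\lceil T/\tau\rceil .
\]
We use the lattice generated by $b_0=(\tau,0)$ and $b_i=(0,r\ve_i)$. Here and below $i\in\{1,\dots,d\}$ and $\alpha,\alpha'\in\{0,\dots,d\}$. A node $z=(n\tau,x)$, $x\in r\Z^d/\Z^d$, carries the box $P_z=z+[0,\tau)\times[0,r)^d$ of volume $|P|=\tau r^d$. The boxes with $0\le n\le n_T$ cover $\Omega=(0,(n_T+1)\tau)\times\T^d$.

\begin{theorem}[Polyhedral approximation]\label{thm:poly}
Let $u_0\in BV(\T^d)$, $m\ge2$ and $N\ge1$. There are a cut-cell function $w$ with $N$ levels on these boxes and a measure $\nu\ge0$ on $\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] $\nu(\Omega)\le CV/m$ and $|Dw|(\Omega)\le CV$.
\item[(ii)] $\|w(t,\cdot)-u_0\|_{L^1}\le CV/m+1/N$ for $0\le t<\tau$.
\item[(iii)] $\Div G(w)\le\Lip(S)\,\nu$ in $\Omega$ for every entropy pair with $S$ affine on each $[c_{j-1},c_j]$.
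\item[(iv)] If $F\in C^2$, then $\Div G(w)\le \Lip(S)(\nu+C|Dw|/N)$ in $\Omega$ for every entropy pair.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{A dissipative scheme for the level sets}

Equip $\R^N$ with the norm $|p|^2=\delta\sum_jp_j^2$. Let $\Pi$ be the nearest point projection onto the cone $\cC=\{p_1\ge\dots\ge p_N\}$. A \emph{block} of $p\in\cC$ is a maximal interval of indices on which $p$ is constant.

\begin{lemma}\label{lem:proj}
Let $p=\Pi q$ and $\mu=q-p$. Then $\mu\perp p$, and
\begin{equation}\label{eq:sign}
\sum_{j\in\mathcal B}\xi_j\mu_j\ge0\qquad\text{for every block $\mathcal B$ of $p$ and all }\xi_1\le\dots\le\xi_N.
\end{equation}
The map $\Pi$ preserves the sum of the components and maps $[0,1]^N$ into itself. If $p'=\Pi q'$ and $\mu'=q'-p'$, then
\begin{equation}\label{eq:firm}
|p-p'|^2+|\mu-\mu'|^2\le|q-q'|^2 .
\end{equation}
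\end{lemma}

\begin{proof}
Since $\cC$ is a closed convex cone, $\langle\mu,p\rangle=0$ and $\langle\mu,g\rangle\le0$ for all $g\in\cC$. Hence $\langle p-p',\mu-\mu'\rangle\ge0$, which gives \eqref{eq:firm}. The choices $g=(1,\dots,1,0,\dots,0)$ and $g=-(1,\dots,1)$ show that $M_k=\sum_{j\le k}\mu_j\le0$ and $M_N=0$. From $0=\sum_j\mu_jp_j=\sum_{k<N}M_k(p_k-p_{k+1})$ we see that $M_k=0$ at the last index of each block. Summation by parts on a block gives \eqref{eq:sign}. Moreover, $\mu$ has sum zero on each block, so $p$ equals the mean of $q$ there. This gives the remaining claims.
\end{proof}

Put $a_j=(F(c_j)-F(c_{j-1}))/\delta\in\R^d$. For $g\colon r\Z^d/\Z^d\to\R^N$ let $\|g\|^2=r^d\sum_x|g(x)|^2$ and
\[
(\cA g)_j(x)=\frac12g_j(x)+\sum_{i}\sum_\pm\Big(\frac1{4d}\mp\frac{\lambda a_{j,i}}2\Big)g_j(x\pm r\ve_i).
\]
The weights add up to one and are at least $1/(8d)$. With the undivided differences $D_\alpha g=g(\cdot+b_\alpha)-g$ we have
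\begin{equation}\label{eq:Acons}
(\cA g-g)_j(x)=-\lambda\sum_ia_{j,i}D_ig_j(x)+\sum_i\Big(\frac1{4d}+\frac{\lambda a_{j,i}}2\Big)D_i^2g_j(x-r\ve_i).
\end{equation}
Convex weights $\omega_k$ satisfy $\sum_k\omega_kg_k^2-(\sum_k\omega_kg_k)^2=\sum_{k<l}\omega_k\omega_l(g_k-g_l)^2$. Summing this over $x$ and $j$, and using \eqref{eq:Acons} for the last bound, we get
\begin{equation}\label{eq:Adiss}
\frac1{16d}\sum_i\|D_ig\|^2\le\|g\|^2-\|\cA g\|^2\le C\sum_i\|D_ig\|^2,\qquad \|\cA g-g\|^2\le C\sum_i\|D_ig\|^2 .
\end{equation}

By the coarea formula there is $\vartheta\in(0,1)$ such that the functions $\chi_j=\ind{\{u_0>c_j-\vartheta\delta\}}$, $1\le j\le N$, satisfy $\delta\sum_j\TV(\chi_j)\le V$. Also $|\delta\sum_j\chi_j-u_0|\le\delta$. Define
\begin{equation}\label{eq:scheme}
f^{-1}(x)=\varepsilon^{-d}\int_{x+[0,\varepsilon)^d}\chi\dd x',\qquad f^n=\Pi(\cA f^{n-1}),\qquad\mu^n=\cA f^{n-1}-f^n\qquad(n\ge0),
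\end{equation}
where superscripts denote time levels. All $f^n$ take values in $\cC\cap[0,1]^N$. For $z=(n\tau,x)$ we write $f(z)=f^n(x)$ and $\mu(z)=\mu^n(x)$. Let $\beta(p)=\min\{p,1-p\}$, applied to vectors componentwise.

\begin{lemma}\label{lem:energy}
For all $\alpha,\alpha'$,
\[
\sup_{n\ge-1}\|D_\alpha f^n\|^2+\sum_{n\ge-1}\|D_\alpha D_{\alpha'}f^n\|^2\le C\varepsilon^3V,\qquad \max_{n\le n_T}\|\beta(f^n)\|^2\le C\varepsilon V .
\]
\end{lemma}

\begin{proof}
We have $|D_if_j^{-1}|\le r/\varepsilon=\varepsilon$. Each point of $\T^d$ lies in exactly $(\varepsilon/r)^d$ of the cubes in \eqref{eq:scheme}, so $r^d\sum_x|D_if_j^{-1}(x)|\le r\TV(\chi_j)$. Therefore $\|D_if^{-1}\|^2\le\varepsilon^3V$. For $x'\in x+[0,r)^d$ we have $|f_j^{-1}(x)-\chi_j(x')|\le\varepsilon^{-d}\int_{[-\varepsilon,\varepsilon]^d}|\chi_j(x'+y)-\chi_j(x')|\dd y$, whence
\begin{equation}\label{eq:init}
\sum_x\int_{x+[0,r)^d}\delta\sum_j|f_j^{-1}(x)-\chi_j(x')|\dd x'\le C\varepsilon V .
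\end{equation}

Let $n\ge0$. Since $\Pi f^{n-1}=f^{n-1}$, \eqref{eq:firm} and \eqref{eq:Adiss} give
\begin{equation}\label{eq:step}
\|D_0f^{n-1}\|^2+\|\mu^n\|^2\le\|\cA f^{n-1}-f^{n-1}\|^2\le C\sum_i\|D_if^{n-1}\|^2 .
\end{equation}
In particular $\|D_0f^{-1}\|^2\le C\varepsilon^3V$. Next apply \eqref{eq:firm} at the nodes $z$ and $z+b_\alpha$. As $\cA$ commutes with $D_\alpha$,
\[
\|D_\alpha f^n\|^2+\|D_\alpha\mu^n\|^2\le\|\cA D_\alpha f^{n-1}\|^2\le\|D_\alpha f^{n-1}\|^2-\frac1{16d}\sum_i\|D_iD_\alpha f^{n-1}\|^2 .
\]
Summation in $n$ bounds $\sup_n\|D_\alpha f^n\|^2$, $\sum_n\|D_\alpha\mu^n\|^2$ and $\sum_n\|D_iD_\alpha f^n\|^2$ by $C\varepsilon^3V$. The remaining second difference is $D_0^2f^{n-1}=(\cA-1)D_0f^{n-1}-D_0\mu^n$, which is controlled by these bounds and \eqref{eq:Adiss}.

Finally let $\Theta_n=r^d\sum_x\delta\sum_jf^n_j(1-f_j^n)$, so that $\|\beta(f^n)\|^2\le\Theta_n$. Since $\chi_j\in\{0,1\}$, \eqref{eq:init} gives $\Theta_{-1}\le C\varepsilon V$. Both $\cA$ and $\Pi$ preserve $\sum_{x,j}f_j$, and $\|f^n\|^2=\|\cA f^{n-1}\|^2-\|\mu^n\|^2$. By \eqref{eq:Adiss} and \eqref{eq:step},
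\[
\Theta_n-\Theta_{n-1}=\|f^{n-1}\|^2-\|f^n\|^2\le C\varepsilon^3V .
\]
There are $n_T+1\le C\varepsilon^{-2}$ steps, which completes the proof.
\end{proof}

\subsection{Reconstruction on the boxes}

Let $z=(n\tau,x)$ with $0\le n\le n_T$. Consider the nodes $z'$ of time level at least $-1$ that are at most $d+3$ lattice steps from $z$ in each direction. Summing over these nodes and all directions, put
\[
X_z=\sum|D_\alpha f(z')|,\qquad Y_z=\sum|D_\alpha D_{\alpha'}f(z')|,\qquad Z_z=|\beta(f(z))|+X_z+Y_z .
\]
Lemma~\ref{lem:energy} and $\tau\le\varepsilon^2$ give
\begin{equation}\label{eq:XYZ}
|P|\sum_zX_z^2\le C\varepsilon^3V,\qquad|P|\sum_zY_z^2\le C\varepsilon^5V,\qquad|P|\sum_zZ_z^2\le C\varepsilon V .
\end{equation}

\begin{lemma}\label{lem:recon}
There are affine maps $\Phi^z\colon\overline{P_z}\to\cC\cap[0,1]^N$ with the following properties.
\begin{enumerate}
\item[(a)] $\Phi^z_j\equiv\Phi^z_k$ whenever $j$ and $k$ belong to the same block of $f(z)$.
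\item[(b)] $|\Phi^z-f(z)|+r\sum_\alpha|\partial_\alpha\Phi^z|\le C(X_z+Y_z)$ and $|\beta(\Phi^z)|\le CZ_z$.
\item[(c)] $|\Phi^z-\Phi^{z'}|\le C(Y_z+Y_{z'})$ on a common face of $P_z$ and $P_{z'}$.
\item[(d)] $\tau\,(1,a_j)\cdot\nabla\Phi^z_j=-\mu_j(z)+\varrho_j(z)$ with $|\varrho(z)|\le CY_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_z$ replace a vector by its mean on each block of $f(z)$. This is an orthogonal projection. It fixes $f(z)$ and maps $\cC\cap[0,1]^N$ into itself. For $\theta\in[0,1]^{d+1}$ define
\[
\Phi^z\Big(z+\sum_\alpha\theta_\alpha b_\alpha\Big)=f(z)+\sum_\alpha\theta_\alpha p^\alpha,\qquad p^\alpha=E_z\,\frac{f(z+(d+1)b_\alpha)-f(z)}{d+1}.
\]
This is $E_z$ applied to a convex combination of nodal values. So $\Phi^z$ takes values in $\cC\cap[0,1]^N$ and satisfies (a).

The key point is that $E_z$ changes a first difference only by a second difference. On a block of $f(z)$, both vectors $g^\pm=f(z\pm b_\alpha)-f(z)$ are nonincreasing. Chebyshev's sum inequality on each block gives $\langle(1-E_z)g^+,(1-E_z)g^-\rangle\ge0$. Hence
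\[
|(1-E_z)D_\alpha f(z)|\le|(1-E_z)(g^++g^-)|\le|D_\alpha^2f(z-b_\alpha)|\le Y_z .
\]
The quotient in the definition of $p^\alpha$ is the mean of $D_\alpha f(z+kb_\alpha)$ over $0\le k\le d$. It differs from $D_\alpha f(z)$ by at most $CY_z$. We conclude that
\begin{equation}\label{eq:slope}
|p^\alpha-D_\alpha f(z)|\le CY_z .
\end{equation}

Since $\beta$ is $1$-Lipschitz, (b) follows. For (c) let $z'=z+b_\alpha$. By \eqref{eq:slope}, the difference $\Phi^{z'}-\Phi^z$ on the common face equals $\sum_{\alpha'\ne\alpha}\theta_{\alpha'}D_\alpha D_{\alpha'}f(z)$ up to an error $C(Y_z+Y_{z'})$.

The left side of (d) is $p_j^0+\lambda\sum_ia_{j,i}p_j^i$. At the cost $CY_z$ we may replace each $p^\alpha$ by $D_\alpha f(z-b_0)$. Then (d) follows from $D_0f^{n-1}=(\cA-1)f^{n-1}-\mu^n$ and \eqref{eq:Acons}.
\end{proof}

\subsection{Choice of a level}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
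For $y\in J=(1/3,2/3)$ put $\psi_j^y=\ind{\{\Phi_j^z>y\}}$ on $P_z$ and $w^y=\delta\sum_j\psi_j^y$. This is a cut-cell function. Since $\Phi^z\in\cC$, we have $\psi^y_j=\ind{\{w^y\ge c_j\}}$. Thus $|Dw^y|=\delta\sum_j|D\psi_j^y|$ by the coarea formula, and every entropy pair satisfies
\begin{equation}\label{eq:Gw}
G(w^y)=G(0)+\delta\sum_j\xi_j\,(1,a_j)\,\psi_j^y+\delta\sum_j(0,q_j)\,\psi_j^y .
\end{equation}
Here $\xi_j$ and $q_j$ are the means of $S'$ and of $S'(F'-a_j)$ over $(c_{j-1},c_j)$. The $\xi_j$ are nondecreasing and $|\xi_j|\le\Lip S$. In case (iii) all $q_j$ vanish. In case (iv) we have $|q_j|\le C\delta\Lip S$, so the divergence of the last term is bounded by $C\delta\Lip(S)|Dw^y|$. It remains to treat the middle term.

In the interior of $P_z$ we have $D\psi_j^y=\nabla\Phi_j^z\,\pi_j^y$. Here $\pi_j^y$ is the surface measure on $\{\Phi_j^z=y\}\cap\operatorname{int}P_z$ divided by $|\nabla\Phi_j^z|$, and $\pi_j^y=0$ if $\Phi_j^z$ is constant. By Lemma~\ref{lem:recon}(a), $\pi_j^y$ depends only on the block containing $j$. So \eqref{eq:sign} gives $\sum_j\xi_j\mu_j(z)\pi_j^y\ge0$. By Lemma~\ref{lem:recon}(d), the divergence of the middle term in \eqref{eq:Gw} is therefore at most $\Lip(S)\,\nu^y$, where
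\[
\nu^y=\frac\delta\tau\sum_j|\varrho_j(z)|\,\pi_j^y\quad\text{in }\operatorname{int}P_z,\qquad
\nu^y=(1+\Lip F)\,\delta\sum_j\big|[\psi_j^y]\big|\,\mathcal H^d\quad\text{on the faces in }\Omega ,
\]
and $[\,\cdot\,]$ denotes the jump. This proves (iii) and (iv) for every $y\in J$.

For (i) we average over $y$. By the coarea formula and $\ind{J}\le3\beta$,
\[
\int_J\pi_j^y(P_z)\dd y\le3\int_{P_z}\beta(\Phi_j^z).
\]
The Cauchy--Schwarz inequality in $j$ and Lemma~\ref{lem:recon}(b),(d) give
\[
\int_J\nu^y(\operatorname{int}P_z)\dd y\le\frac{C|P|}rY_zZ_z,\qquad
\int_J|Dw^y|(\operatorname{int}P_z)\dd y\le\frac{C|P|}r(X_z+Y_z)Z_z .
\]
For the faces we use that, for $p,q\in[0,1]$,
\[
\int_J\big|\ind{\{p>y\}}-\ind{\{q>y\}}\big|\dd y\le3|p-q|\big(\beta(p)+|p-q|\big).
\]
Indeed, the left side is at most $|p-q|$, and it vanishes unless $\beta(p)+|p-q|\ge1/3$. A face has area at most $C|P|/r$. By Lemma~\ref{lem:recon}(b),(c), the face between $P_z$ and $P_{z'}$ contributes at most $Cr^{-1}|P|(Y_z+Y_{z'})(Z_z+Z_{z'})$ to either integral. Summing over boxes and faces and using \eqref{eq:XYZ}, we obtain
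\[
\int_J\nu^y(\Omega)\dd y\le\frac C{\varepsilon^2}(\varepsilon^5V)^{1/2}(\varepsilon V)^{1/2}=C\varepsilon V,\qquad
\int_J|Dw^y|(\Omega)\dd y\le\frac C{\varepsilon^2}(\varepsilon^3V)^{1/2}(\varepsilon V)^{1/2}=CV .
\]
By Markov's inequality some $y\in J$ satisfies both bounds in (i). Take $w=w^y$ and $\nu=\nu^y$.

For (ii), note that $|\psi_j^y-\chi_j|\le9|\Phi_j^z-\chi_j|^2$, because $\chi_j\in\{0,1\}$ and $y\in J$. For $z=(0,x)$ we have $|\Phi^z-f^{-1}(x)|\le C(X_z+Y_z)$. Hence \eqref{eq:init} and Lemma~\ref{lem:energy} give, for $0\le t<\tau$,
\[
\|w(t,\cdot)-u_0\|_{L^1}\le\delta+C\varepsilon V+Cr^d\sum_x\big(X_{(0,x)}+Y_{(0,x)}\big)^2\le\delta+C\varepsilon V.\qedhere
\]
\end{proof}

\section{Realization by estimatable variation neural networks}\label{sec:net}

Fix a continuous, nondecreasing, bounded and nonconstant activation function $\sigma$, for example $\tanh$. We recall the architecture of type (A) from \cite{LS}.

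\begin{definition}
An EVNN is a finite sum $\eta(z)=\sum_k\eta_k(\vs_k\odot z)$. Here $\vs_k\in\{-1,1\}^{d+1}$, $\odot$ is the componentwise product, and each subnetwork $\eta_k$ is a feedforward network with activation $\sigma$, nonnegative weights and arbitrary biases. Its estimated M-variation is
\[
\EMVar(\eta)=\sum_k\Big(\max_{z\in H}\eta_k(\vs_k\odot z)-\min_{z\in H}\eta_k(\vs_k\odot z)\Big).
\]
The class $\cN_W$ consists of the EVNNs with one subnetwork for each $\vs$, each having three hidden layers of width at most $W$.
\end{definition}

Let $\bar\eta(z)$ be the point of $I$ nearest to $\eta(z)$, and write $\Var(v)=|Dv|(\operatorname{int}H)$. Each summand of $\eta$ is monotone along every line parallel to an axis. So $\bar\eta$ has variation at most $\EMVar(\eta)$ along such lines in $H$, and
\begin{equation}\label{eq:var}
\Var(\bar\eta)\le C\EMVar(\eta).
\end{equation}

The next lemma shows that the M-variation needed for a cut-cell function grows only like the number of boxes along an edge of the grid. As in the universal approximation theorem of \cite{LS}, the three layers represent half-spaces, intersections and unions.

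\begin{lemma}\label{lem:net}
Let $w$ be a cut-cell function with $N$ levels on a tensor product grid that covers $H$ and has at most $L$ boxes in each direction. There are $W\le CNL^{d+1}$ and $\eta^{(M)}\in\cN_W$ with $\EMVar(\eta^{(M)})\le CL$ such that $\eta^{(M)}\to w$ as $M\to\infty$, pointwise in $H$ outside finitely many hyperplanes. These are the grid hyperplanes and the zero sets of the nonconstant affine functions defining $w$.
\end{lemma}

\begin{proof}
Adjusting weights and biases, we may assume that $\sigma$ has limits $0$ and $1$. For a finite union $U=\bigcup_k\bigcap_{p=1}^{n_k}\{\ell_{k,p}>0\}$ with affine $\ell_{k,p}$, the function
\begin{equation}\label{eq:gate}
\sigma\Big(M\Big[\sum_k\sigma\Big(M\Big[\sum_p\sigma(M\ell_{k,p})-n_k+\tfrac12\Big]\Big)-\tfrac12\Big]\Big)
\end{equation}
takes values in $[0,1]$ and tends to $\ind{U}$ wherever no $\ell_{k,p}$ vanishes. If all $\ell_{k,p}$ are nondecreasing in $\vs\odot z$, it is a subnetwork with direction $\vs$.

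Fix $j$ and discard the boxes on which $\psi_j$ vanishes identically. To each remaining box assign one direction $\vs$ for which its affine function is nondecreasing in $\vs\odot z$. Let $g$ equal $\psi_j$ on the boxes assigned to a given $\vs$ and zero elsewhere. After reflecting the axes we may assume $\vs=(1,\dots,1)$.

Number the boxes in their natural order by multi-indices $k\ge0$, let $|k|$ be the sum of the entries, and let $\ell_k$ be the affine function of box $k$. Let $O_k^+$ be the open orthant above the lowest corner of box $k$, and $O_k^-$ the open orthant below its highest corner. For $0\le l\le\max|k|$ put
\[
U_l^+=\bigcup_{|k|=l+1}O_k^+\ \cup\bigcup_{\substack{|k|=l\\k\text{ assigned to }\vs}}\big(O_k^+\cap\{\ell_k>0\}\big),\qquad U_l^-=\bigcup_{|k|=l}O_k^- .
\]
Let $z$ be an interior point of box $k'$. Then $z\in O_k^+$ exactly if $k\le k'$, and $z\in O_k^-$ exactly if $k\ge k'$. If $l\ne|k'|$, it follows that $z$ lies in exactly one of the sets $U_l^\pm$. If $l=|k'|$, then $z\in U_l^-$, and $z\in U_l^+$ exactly if $g(z)=1$. Hence, off the grid hyperplanes,
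\[
g=\sum_l\big(\ind{U_l^+}+\ind{U_l^-}-1\big).
\]
Replace the indicators by networks \eqref{eq:gate} with directions $\vs$ and $-\vs$. This takes at most $CL^{d+1}$ neurons, and the oscillations add up to at most $2(d+1)L$. Now sum over $\vs$ and, with weight $1/N$, over $j$. Placing subnetworks of equal direction in parallel gives $\eta^{(M)}$.
\end{proof}

\section{Application to scalar conservation laws in any dimension}\label{sec:app}

We recall Kruzhkov's theory \cite{Kruzhkov,HR}. There is a unique $I$-valued $u\in C([0,\infty);L^1(\T^d))$ with $u(0,\cdot)=u_0$ and $\Div G_c(u)\le0$ for all $c\in I$. The solution operator is an $L^1$ contraction. For $u_0\in BV$ and $s,t\ge0$,
\begin{equation}\label{eq:modulus}
\|u(t+s,\cdot+y)-u(t,\cdot)\|_{L^1}\le C(s+|y|)V .
\end{equation}

A \emph{mesh} is a tensor product partition of $H$ into cells $K$, and $h$ is the longest edge of a cell. The mesh is \emph{quasi-uniform} if all edges have length at least $h/2$. For an $I$-valued function $v$ define the cell balances $B_K(G,v)=\int_{\partial K}G(v)\cdot\mathbf n\dd\mathcal H^d$ and
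\begin{align*}
\res(v)={}&\sum_K|B_K(G_*,v)|+\sum_K\max_{G\in\mathcal E}B_K(G,v)^+\\
&+\|v(0,\cdot)-u_0\|_{L^1}+\sum_i\int_{H\cap\{x_i=0\}}|v(t,x+\ve_i)-v(t,x)|\dd\mathcal H^d .
\end{align*}
The loss with threshold $R\ge0$ is
\[
\Loss(\eta)=\res(\bar\eta)+\big(\EMVar(\eta)-R\big)^+ .
\]
We treat two choices of the finite family $\mathcal E$.
\begin{itemize}
\item[(K)] The dimension and the Lipschitz flux are arbitrary, and $\mathcal E=\{G_{c_0},\dots,G_{c_N}\}$.
\item[(S)] We have $d=1$, $F\in C^2(\R)$ is strictly convex, and $\mathcal E$ consists of one pair $(S,Q)$ with $S\colon\R\to\R$ strictly convex.
\end{itemize}
By $\Loss_n$ we denote the loss for a sequence of meshes with $h_n\to0$, thresholds $R_n$ and, in case (K), numbers $N_n\to\infty$.

\begin{remark}
Case (S) is the loss of \cite{LS} before quadrature, apart from the clipping and from a tolerance in the entropy balances, which we set to zero. For fixed $R$, networks with bounded loss in the sense of \cite{LS} are uniformly bounded, so the clipping is inactive if $I$ is large enough. Tolerances whose sum over all cells tends to zero do not affect the condition $\Loss_n(\eta_n)\to0$.

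The same is true of quadrature errors tending to zero. By \cite[Theorem 2.4]{LS}, a Lipschitz function of an EVNN can be integrated over a box to any prescribed accuracy, with a number of point values that depends on the network only through $\EMVar$. Once $u_0$ is replaced by a piecewise constant approximation, this applies to every term of the loss. In the error bounds below, these errors can be included in the tolerance $\gamma$.
\end{remark}

\subsection{Convergence of networks with vanishing loss}

Let $v\in C(H;I)$ have finite variation, and let $G=(S,Q)$ be an entropy pair. For a Lipschitz function $\varphi$ on $[0,T]\times\T^d$ with $\varphi(T,\cdot)=0$ put
\[
\mathcal R(G,\varphi)=-\int_HG(v)\cdot\nabla\varphi\dd z-\int_{\T^d}S(v(0,x))\varphi(0,x)\dd x .
\]
Let $z_K$ be the centre of $K$. Let $\omega_v$ be the measure with density $|v(t,x+\ve_i)-v(t,x)|$ on the faces $H\cap\{x_i=0\}$, so that its mass is the last term of $\res(v)$.

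\begin{lemma}\label{lem:cons}
We have
\[
\Big|\mathcal R(G,\varphi)-\sum_K\varphi(z_K)B_K(G,v)\Big|\le C\Lip(G)\Big(\sum_K\int_{\operatorname{int}K}|\varphi-\varphi(z_K)|\dd|Dv|+\int|\varphi|\dd\omega_v\Big).
\]
\end{lemma}

\begin{proof}
The measure $\Div G(v)$ is bounded by $C\Lip(G)|Dv|$. It does not charge the faces of the mesh, because $v$ is continuous. By the Gauss--Green formula its value on $\operatorname{int}K$ is $B_K(G,v)$. By the same formula on $H$, the number $\mathcal R(G,\varphi)$ differs from $\int\varphi\dd(\Div G(v))$ only by the lateral boundary terms. These are bounded by $\Lip(G)\int|\varphi|\dd\omega_v$, since $\varphi$ is periodic.
\end{proof}

\begin{proposition}[A posteriori estimate]\label{prop:post}
In case (K) let $u_0\in BV$, let $v\in C(H;I)$ have finite variation, and put $\theta=h\Var(v)+1/N$. Then
\[
\|v-u\|_{L^1(H)}\le C\big(\res(v)+\theta+\sqrt{V\theta}\,\big).
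\]
\end{proposition}

\begin{proof}
Take a smooth probability density $\kappa$ with compact support in $(0,1)^{d+1}$. For $\rho>0$ let $\kappa_\rho$ be the periodization in $x$ of $\rho^{-d-1}\kappa(\cdot/\rho)$. For $z=(t,x)\in H$ and $z'\in(0,\infty)\times\T^d$ put $\varphi(z,z')=(T-t)\kappa_\rho(z'-z)$. For $z\in K$,
\[
\int\varphi\dd z'\le T,\qquad\int|\nabla_z\varphi|\dd z'\le C(1+\rho^{-1}),\qquad\int|\varphi(z,z')-\varphi(z_K,z')|\dd z'\le Ch(1+\rho^{-1}).
\]
Given $z'$, choose $c_j$ nearest to $u(z')$. Then $|G_{u(z')}-G_{c_j}|\le C/N$ on $I$. Apply Lemma~\ref{lem:cons} to $G_{c_j}$, bound its balances by $\max_{G\in\mathcal E}B_K(G,v)^+$, and integrate in $z'$. This gives
\[
\int\mathcal R\big(G_{u(z')},\varphi(\cdot,z')\big)\dd z'\le C\res(v)+C\theta(1+\rho^{-1}).
\]
For each $z$, the entropy inequality for $u$ gives $-\int G_{v(z)}(u(z'))\cdot\nabla_{z'}\varphi\dd z'\le0$. We integrate this over $H$ and add it to the previous inequality. Since $G_a(b)=G_b(a)$ and $(\nabla_z+\nabla_{z'})\varphi=(-\kappa_\rho,0)$, we obtain
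\begin{align*}
\iint|v(z)-u(z')|\,\kappa_\rho(z'-z)\dd z'\dd z\le{}& T\iint|v(0,x)-u(z')|\,\kappa_\rho(z'-(0,x))\dd z'\dd x\\
&+C\res(v)+C\theta(1+\rho^{-1}).
\end{align*}
By \eqref{eq:modulus}, replacing $u(z')$ by $u(z)$ on the left and by $u_0(x)$ on the right costs at most $C\rho V$. Thus $\|v-u\|_{L^1(H)}\le C(\res(v)+\theta+\theta/\rho+\rho V)$. Take the infimum over $\rho>0$.
\end{proof}

For case (S) we use two published results. The first is the div--curl lemma of Conti, Dolzmann and M\"uller \cite{CDM}, in the following special case. Let two sequences of vector fields converge weakly-$*$ in $L^\infty$ on a bounded Lipschitz domain. If the divergences of the first and the curls of the second are precompact in the dual of $W_0^{1,\infty}$, then their scalar products converge weakly to the scalar product of the limits.

The second is the uniqueness theorem also used in \cite{LS}, see \cite{Panov,DOW,CC}. In case (S), a bounded weak solution with data $u_0$ that satisfies the entropy inequality for $(S,Q)$, including its initial term, is the Kruzhkov solution.

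\begin{theorem}[Convergence]\label{thm:conv}
In case (K) or (S), let $u_0\in L^\infty(\T^d;I)$ and $R_nh_n\to0$. If EVNNs $\eta_n$ satisfy $\Loss_n(\eta_n)\to0$, then $\bar\eta_n\to u$ in $L^1(H)$.
\end{theorem}

\begin{proof}
Put $v_n=\bar\eta_n$. By \eqref{eq:var}, $h_n\Var(v_n)\le Ch_n(R_n+\Loss_n(\eta_n))\to0$.

In case (K) take any $I$-valued $\tilde u_0\in BV$. Replacing $u_0$ by $\tilde u_0$ changes $\res$ by at most $\|u_0-\tilde u_0\|_{L^1}$. Proposition~\ref{prop:post} and the $L^1$ contraction give $\limsup_n\|v_n-u\|_{L^1(H)}\le C\|u_0-\tilde u_0\|_{L^1}$. The right side can be made arbitrarily small.

In case (S) let $G$ be $G_*$ or $(S,Q)$. The sums
\[
\sum_K|B_K(G,v_n)|=2\sum_KB_K(G,v_n)^+-\int_{\partial H}G(v_n)\cdot\mathbf n\dd\mathcal H^1
\]
are bounded. By Lemma~\ref{lem:cons}, $\Div G(v_n)$ is the sum of a bounded sequence of measures and a remainder of norm at most $Ch_n\Var(v_n)$ in the dual of $W_0^{1,\infty}(\operatorname{int}H)$. Bounded sets of measures are precompact in this dual, because $W_0^{1,\infty}$ embeds compactly into the continuous functions. So the div--curl lemma applies, along subsequences, to $(v_n,F(v_n))$ and $(Q(v_n),-S(v_n))$. Every Young measure $(\mathcal Y_z)$ generated by a subsequence therefore satisfies $\iint\Gamma\dd\mathcal Y_z\dd\mathcal Y_z=0$ for almost every $z$, where
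\begin{align*}
\Gamma(a,b)&=(b-a)(Q(b)-Q(a))-(F(b)-F(a))(S(b)-S(a))\\
&=\frac12\int_a^b\!\!\int_a^b(F'(p)-F'(q))(S'(p)-S'(q))\dd p\dd q .
\end{align*}
By strict convexity $\Gamma(a,b)>0$ for $a\ne b$. Hence $\mathcal Y_z$ is a Dirac mass, and $(v_n)$ is precompact in $L^1(H)$. Passing to the limit in Lemma~\ref{lem:cons} shows that every limit point is a weak solution with data $u_0$ and satisfies the entropy inequality with its initial term. It therefore equals $u$.
\end{proof}

\subsection{Existence of networks with small loss}

\begin{theorem}[Existence of a minimizing sequence]\label{thm:exist}
There is $C_1=C_1(d,T,F)$ such that the following holds in cases (K) and (S).
\begin{enumerate}
\item[(i)] Let $u_0\in BV$, $m\ge2$, $R\ge C_1m^2$ and $W\ge C_1Nm^{2d+2}$, where $N\ge1$ is arbitrary in case (S). Then, on every mesh,
\[
\inf_{\eta\in\cN_W}\Loss(\eta)\le C(1+V)\Big(\frac1m+\frac1N\Big).
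\]
\item[(ii)] Let $u_0\in L^\infty(\T^d;I)$ and $R_n\to\infty$. Then there are EVNNs $\eta_n$ with three hidden layers and $\Loss_n(\eta_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $w$ and $\nu$ from Theorem~\ref{thm:poly}, and extend $w$ periodically in $x$. For $\zeta\in(0,\tau)^{d+1}$, the translate $w_\zeta=w(\cdot+\zeta)$ is a cut-cell function on a grid that covers $H$ and has at most $Cm^2$ boxes in each direction. Choose $\zeta$ so that none of its exceptional hyperplanes in Lemma~\ref{lem:net} contains a face of the mesh. This excludes only finitely many values of each coordinate of $\zeta$.

Then $w_\zeta$ is locally constant near $\mathcal H^d$-almost every point of every face of the mesh. The Gauss--Green formula gives
\[
B_K(G,w_\zeta)=\big(\Div G(w)\big)(\zeta+\operatorname{int}K).
\]
The sets $\zeta+\operatorname{int}K$ are disjoint in $\Omega$. We apply Theorem~\ref{thm:poly}(iii) to $\pm G_*$ and to all $G_{c_j}$, and in case (S) we apply (iv) to $(S,Q)$. All these pairs are controlled by one measure, so the first two terms of $\res(w_\zeta)$ are at most $CV(1/m+1/N)$. By Theorem~\ref{thm:poly}(ii) the initial term is at most $CV/m+1/N+C\tau V$. The boundary term vanishes by periodicity.

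If $C_1$ is large enough, Lemma~\ref{lem:net} gives $\eta^{(M)}\in\cN_W$ with $\EMVar(\eta^{(M)})\le R$. Their clipped outputs converge to $w_\zeta$ almost everywhere on every face. By dominated convergence $\Loss(\eta^{(M)})\to\res(w_\zeta)$, which proves (i).

For (ii), apply (i) to any $I$-valued $\tilde u_0\in BV$, with $m_n=\lfloor(R_n/C_1)^{1/2}\rfloor\to\infty$ and, in case (S), with $N=m_n$. Taking the infimum over all EVNNs with three hidden layers, we get $\limsup_n\inf\Loss_n\le\|u_0-\tilde u_0\|_{L^1}$. Hence $\inf\Loss_n\to0$.
\end{proof}

\subsection{Rate of convergence of minimizers}

We call $\eta\in\cN_W$ a \emph{$\gamma$-minimizer} of a functional if its value exceeds the infimum over $\cN_W$ by at most $\gamma\ge0$.

\begin{theorem}[Rate]\label{thm:rate}
There are $h_0\in(0,1]$ and $C_2$, depending only on $d$, $T$ and $F$, with the following property. In case (K) let $u_0\in BV$, $h\le h_0$ and
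\[
R=h^{-1/2},\qquad N=\lceil h^{-1/2}\rceil,\qquad W\ge C_2h^{-(d+2)/2}.
\]
Then every $\gamma$-minimizer $\eta\in\cN_W$ of $\Loss$ satisfies
\[
\|\bar\eta-u\|_{L^1(H)}\le C\big((1+V)h^{1/4}+\gamma\big).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:exist}(i) with $m=\lfloor(R/C_1)^{1/2}\rfloor$ gives $\Loss(\eta)\le C(1+V)h^{1/4}+\gamma$. By \eqref{eq:var}, Proposition~\ref{prop:post} applies to $\bar\eta$ with $\theta\le C(h^{1/2}+h\Loss(\eta))$. The claim follows, since $(Vh\Loss(\eta))^{1/2}\le Vh+\Loss(\eta)$.
\end{proof}

The exponent $1/4$ arises because $\EMVar$ is the only control of oscillations inside the cells. Measuring them directly gives the classical exponent $1/2$, again without any smoothness assumption on $u$. Let $v_K$ be the mean of $v$ over $K$, and put
\[
\Osc(v)=\sum_K\Big(\int_K|v-v_K|\dd z+h\int_{\partial K}|v-v_K|\dd\mathcal H^d\Big).
\]
For an EVNN this term can be evaluated by the same quadrature as the others.

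\begin{corollary}\label{cor:half}
In case (K) let $u_0\in BV$ and let the mesh be quasi-uniform with $h\le h_0$. Take $R=1/h$, $N=\lceil1/h\rceil$ and $W\ge C_2h^{-d-2}$, enlarging $C_2$ if necessary. Then every $\gamma$-minimizer $\eta\in\cN_W$ of $\Loss(\eta)+\Osc(\bar\eta)^{1/2}$ satisfies
\[
\|\bar\eta-u\|_{L^1(H)}\le C(1+V)^{3/2}(h^{1/2}+\gamma).
\]
\end{corollary}

\begin{proof}
Take $m=\lfloor(R/C_1)^{1/2}\rfloor$ in the proof of Theorem~\ref{thm:exist}. Dominated convergence gives $\Osc(\bar\eta^{(M)})\to\Osc(w_\zeta)$. By the Poincar\'e and trace inequalities on the cells, $\Osc(w_\zeta)\le Ch|Dw|(\Omega)\le ChV$. So the infimum of the functional is at most $C(1+V)h^{1/2}$.

Let $v=\bar\eta$ and, for $s>0$, put $v^s=v_K+(v-v_K)(1-\dist(\cdot,\partial K)/s)^+$ on each $K$. This function is continuous, takes values in $I$ and agrees with $v$ on all faces. Thus $\res(v^s)=\res(v)$. As $s\to0$, it tends to $v_K$ in $L^1(K)$, and the product rule gives $\limsup h\Var(v^s)\le\Osc(v)$. Apply Proposition~\ref{prop:post} to $v^s$ and let $s\to0$. Since $\sum_K\|v-v_K\|_{L^1(K)}\le\Osc(v)\le C$, we obtain
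\[
\|v-u\|_{L^1(H)}\le C(1+V)^{1/2}\big(\res(v)+\Osc(v)^{1/2}+h^{1/2}\big).
\]
The two bounds together give the claim.
\end{proof}

\begin{remark}
We do not claim that the exponent $1/4$ is optimal for $\Loss$, and we prove no rate in case (S). As in \cite{LS}, the results concern networks with small loss and not the ability of a training algorithm to find them.
\end{remark}

\section{Sharpness of the conditions on the threshold}\label{sec:sharp}

\subsection{The threshold has to diverge}\label{sec:burgers}

Here $F(v)=(v^2/2,0,\dots,0)$, and $I$ is any compact interval containing the range of the data.

\begin{theorem}[A solution outside $BMV$]\label{thm:counter}
Let $A>1/(2\pi T)$. There are smooth periodic data $u_0=u_0(x_1)$, arbitrarily close in $C^\infty$ to $-A\sin(2\pi x_1)$, with the following properties.
\begin{enumerate}
\item[(i)] No representative of $u$ belongs to $BMV(H)$. If $\bar\eta_n\to u$ in $L^1(H)$, then $\EMVar(\eta_n)\to\infty$.
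\item[(ii)] If $R_n\not\to\infty$, then no sequence of EVNNs satisfies $\Loss_n(\eta_n)\to0$, in either case (K) or (S).
\end{enumerate}
\end{theorem}

\begin{proof}
We make the standing shock cross the line $x=0$ infinitely often. We give the proof for $d=1$. For $d>1$ the solution depends only on $(t,x_1)$, and the means below are also taken over the other variables.

Let $\Psi_t(y)=\frac A{2\pi}\cos(2\pi y)+\frac{y^2}{2t}$ and $\Delta_t=\Psi_t-\min\Psi_t$. By periodicity of the cosine, all minimizers of $\Psi_t$ lie in $[-1/2,1/2]$. The quotient $\sin(2\pi y)/y$ decreases strictly from $2\pi$ to $0$ on $(0,1/2]$. Hence, for $t>1/(2\pi A)$, there are exactly two minimizers $\pm y(t)$, and $y(t)\in(0,1/2)$ is strictly increasing.

Choose $1/(2\pi A)<t_1<t_2<\dots<T$ and put $y_k=y(t_k)$. Choose disjoint compact intervals $J_k\subset(y_1/2,y(T))$ with $y_k\in\operatorname{int}J_k$. The number
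\[
\gamma_l=\inf\{\Delta_{t_k}(y):k\ne l,\ y\in J_l\}
\]
is positive, because $\Delta$ is continuous and positive on the compact set $\overline{\{t_k:k\ne l\}}\times J_l$. Pick $p_k\in C_c^\infty(\operatorname{int}J_k)$ with
\[
(-1)^kp_k\ge0,\qquad p_k(y_k)\ne0,\qquad|p_k|<\gamma_k,\qquad\|p_k\|_{C^k}\le2^{-k}.
\]
Let $p$ be the odd $1$-periodic function that equals $\sum_kp_k$ on $[0,1/2]$. It is smooth, and it may be multiplied by any factor in $(0,1]$ without affecting the argument. Put $u_0(x)=-A\sin(2\pi x)+p'(x)$.

Let $y$ minimize $\Psi_{t_k}+p$. By periodicity $|y|\le1/2$. Comparison with $\pm y_k$ gives $\Delta_{t_k}(y)+p(y)\le-|p_k(y_k)|<0$. Thus $p(y)<0$ and $|y|\in J_l$ for some $l$. The bound $|p_l|<\gamma_l$ forces $l=k$. Therefore $(-1)^{k+1}y\in J_k$.

By the Lax--Oleinik formula \cite[Section 3.4]{Evans}, $u(t,x)=(x-y)/t$ almost everywhere, where $y$ minimizes $\frac A{2\pi}\cos(2\pi y)+p(y)+\frac{(x-y)^2}{2t}$. These minimizers are locally bounded, and limits of minimizers are minimizers. Hence $(-1)^ku\ge c:=y_1/(4T)$ almost everywhere in a neighbourhood of $(t_k,0)$.

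Given $L$, choose $\rho>0$ so small that the rectangles $(t_k-\rho,t_k+\rho)\times(0,\rho)$, $k\le L$, are disjoint subsets of $H$ contained in these neighbourhoods. Let $\langle v\rangle_k$ be the mean of $v$ over the $k$-th rectangle. The functional $\sum_{k<L}|\langle v\rangle_{k+1}-\langle v\rangle_k|$ is continuous on $L^1(H)$, and its value at $u$ is at least $2c(L-1)$. On the other hand, it is bounded by the supremum over $x$ of the variation of $v(\cdot,x)$. This supremum is finite for $v\in BMV(H)$, and it is at most $\EMVar(\eta)$ for $v=\bar\eta$. Since $L$ is arbitrary, (i) follows.

For (ii), suppose that $\Loss_n(\eta_n)\to0$ and pass to a subsequence on which $R_n$ is bounded. Then $\EMVar(\eta_n)$ is bounded, and $\bar\eta_n\to u$ by Theorem~\ref{thm:conv}. This contradicts (i).
\end{proof}

\subsection{The threshold has to be small compared with $1/h$}

\begin{proposition}
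In case (K) or (S), let the meshes be quasi-uniform, let $u_0\equiv1/2$, and suppose that $R_nh_n\not\to0$. Then there are EVNNs with $\Loss_n(\eta_n)\to0$ such that $\bar\eta_n$ does not converge to $u\equiv1/2$ in $L^1(H)$.
\end{proposition}

\begin{proof}
Shrink each cell by the factor $1/3$ about its centre, and let $\psi$ be the indicator of the union of the resulting boxes. Their faces generate a grid, which we close off slightly outside $H$. On this grid $\psi$ is a cut-cell function with one level, defined by constant affine functions. No grid hyperplane contains a face of the mesh.

Lemma~\ref{lem:net} gives networks $\eta^{(M)}$ with $\EMVar(\eta^{(M)})\le C/h_n$. They tend to $\psi$ almost everywhere in $H$ and to $0$ almost everywhere on every face of the mesh. Put $s_n=\min\{1/2,R_nh_n/C\}$ and $\eta_n=1/2+s_n\eta^{(M_n)}$, so that $\EMVar(\eta_n)\le R_n$. For $M_n$ large, dominated convergence gives
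\[
\Loss_n(\eta_n)\le\frac1n,\qquad\|\bar\eta_n-u\|_{L^1(H)}\ge3^{-d-1}Ts_n-\frac1n .
\]
Since $s_n\not\to0$, the proof is complete.
\end{proof}

\end{document}
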